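\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{A Nonsingular Method of Moments with a Minimum Basis\\ for Queueing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an exact recursion for closed product-form networks with $M$ load-independent queues, a delay station and $R$ classes. It updates at most $\binom{M+R}{R}$ normalizing constants, and its linear system is nonsingular for all service demands, think times and populations. For generic demands the system is solved by substitution, in $O(\min\{M,R\}\binom{M+R}{R})$ arithmetic operations per job. This improves Casale's multi-branched Method of Moments, whose basis is sized by a count of equations and unknowns that excludes neither singular systems nor smaller recursions.

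Our main result determines, for every such network, the minimum order of a linear recursion that has coefficients rational in the populations and can add jobs of every class. The minimum counts certain regions of a hyperplane arrangement. It is attained by fixed integer combinations of normalizing constants, with update matrices that are defined and invertible whenever no class is empty. For generic demands and think times the minimum is $\binom{M+R}{R}$, even among recursions that add jobs of one class only.
\end{abstract}

\section{Introduction}
The equilibrium distribution of a closed product-form queueing network \cite{BCMP} is explicit up to a normalizing constant, and the usual performance indices are ratios of such constants. Classical exact methods, including Convolution \cite{Buz,RK}, Mean Value Analysis (MVA) \cite{RL} and RECAL \cite{CG}, have costs that are polynomial in the population, but the degree grows with the number of classes or of queues. Casale's Method of Moments (MoM) \cite{Cas06,Cas11b} and its class-oriented variant \cite{CoMoM} remove this growth. They maintain a vector of normalizing constants, called a \emph{basis}, and solve one linear system for each job added to the model. The cost then depends on the size of the basis, and the recursion depends on the system being nonsingular.

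The multi-branched MoM \cite{Cas09,Cas11a} also uses models from which queues have been removed. For $M$ queues and $R$ classes, the main theorem of \cite{Cas09} shows that a basis of level $\max\{1,R-M\}$ then has at least as many equations as unknowns, and that this is the least such level. Two questions remain. First, the equations need not be independent: in the two-queue example of \cite{Cas09}, one coincidence between demands makes the system singular at every population. Second, the minimum is taken within one family of bases and does not include the auxiliary branches, so it does not say how large a recursion has to be.

We address both questions for networks of load-independent queues with a delay station. Our idea is to index normalizing constants by the nonzero square minors of the demand matrix. This gives at most $\binom{M+R}{R}$ constants in all, whereas the branches in \cite{Cas09} together have at least $MR/(M+R)$ times that many unknowns. We prove that these constants satisfy an explicit square system that is never singular. We then compress them to $\beta$ integer combinations, where $\beta$ counts certain regions of a hyperplane arrangement. The compressed recursion is valid whenever no class is empty. No linear recursion with coefficients rational in the populations that can add jobs of every class has order below $\beta$, whatever quantities it stores. For generic demands and think times the same bound holds for recursions in one class.

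The closest results outside queueing theory concern contiguity relations of hypergeometric integrals \cite{AK}. Goto and Matsumoto \cite{GM} give explicit relations for arrangements in general position and apply them to normalizing constants of contingency tables; see also \cite{TGKT}. Their setting corresponds to generic demands and zero think times. There our basis has the same size as theirs, and we claim no reduction. Goto \cite{Goto} treats arrangements with exactly one vanishing minor, and notes that he has no proof for general degenerations. For generic or symbolic exponents, the dimension of a space of Euler integrals is known to be an Euler characteristic \cite{LS,BBKP,MT}, so a region count is the expected form of the answer. Matsubara-Heo and Telen \cite{MT} compute contiguity matrices in that setting by linear algebra over a field of rational functions. A queueing model, however, has integer exponents, which are not generic in that sense, and think times add an exponential factor. Our contribution is an explicit system for every degeneration, regularity at all the integer points described above, and a matching lower bound for the single sequence of normalizing constants with fixed queue multiplicities. The proofs do not rely on the results just cited.

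Section~\ref{sec:background} fixes the model and recalls MoM. Section~\ref{sec:example} shows the construction on two queues and two classes. Section~\ref{sec:method} proves nonsingularity in Theorem~\ref{thm:step}, the main result in Theorem~\ref{thm:main}, and the bound for one class in Theorem~\ref{thm:one}. Section~\ref{sec:complexity} counts operations, and Section~\ref{sec:conclusions} lists what remains open.

\section{Background}
\label{sec:background}
Let $\cQ$ be a set of $M\ge1$ load-independent queues and $\cC=\{1,\dots,R\}$ a set of $R\geq1$ classes. Class $r$ has population $N_r$, think time $Z_r\ge0$, and demand $D_{kr}\ge0$ at queue $k$. Every class has a positive think time or some positive demand. Queue $k$ is present in $m_k$ identical copies. We write $N=\sum_rN_r$, $\vec 1_i$ for a unit vector, $\vec 1_S=\sum_{i\in S}\vec 1_i$, and $\vec 1$ for the all-ones vector. Inequalities between vectors are componentwise. A property holds for \emph{generic} parameters if it holds outside the zero set of a nonzero polynomial.

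The normalizing constants are the coefficients of the power series
\begin{equation}
\label{eq:gf}
\sum_{\vec N}G(\vec m,\vec N)z^{\vec N}=e^{Z\cdot z}\prod_{k\in\cQ}L_k(z)^{-m_k},
\qquad L_k(z)=1-\sum_rD_{kr}z_r .
\end{equation}
We use \eqref{eq:gf} as the definition for all integer vectors $\vec m$ and $\vec N$, so that $G=0$ if a population is negative. Throughputs and mean queue-lengths are
\begin{equation}
\label{eq:indices}
X_r=\frac{G(\vec m,\vec N-\vec 1_r)}{G(\vec m,\vec N)},\qquad
Q_{kr}=\frac{D_{kr}G(\vec m+\vec 1_k,\vec N-\vec 1_r)}{G(\vec m,\vec N)} .
\end{equation}

\subsection{Computational Solution}
Multiplying \eqref{eq:gf} by $L_k$ gives the \emph{generalized convolution expression} (GCE), and differentiating it in $z_r$ gives the \emph{population constraint} (PC):
\begin{align}
G(\vec m,\vec N)&=G(\vec m-\vec 1_k,\vec N)+\sum_rD_{kr}G(\vec m,\vec N-\vec 1_r),\label{eq:gce}\\
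N_rG(\vec m,\vec N)&=Z_rG(\vec m,\vec N-\vec 1_r)+\sum_km_kD_{kr}G(\vec m+\vec 1_k,\vec N-\vec 1_r).\label{eq:pc}
\end{align}
MoM collects instances of these equations into a matrix difference equation
\[
\mathbf A(\vec N)\vec V(\vec N)=\mathbf B(\vec N)\vec V(\vec N-\vec 1_R).
\]
A basis of level $l$ contains the models with $l-1$ or $l$ added copies of queues, each at $R$ neighboring populations. Those with $l-1$ copies follow by substitution, which leaves $R\binom{M+l-1}{l}$ unknowns. The original method takes $l=R$. For $\vec m=\vec 1$, the multi-branched method with all GCEs solves one system for each nonempty set of queues. By \cite[Theorem~1]{Cas09}, a set of $s$ queues uses level $\max\{1,R-s\}$, so its number of unknowns is
\begin{equation}
\label{eq:ns}
n_s=s\binom Rs\quad(s<R),\qquad n_s=sR\quad(s\ge R).
\end{equation}
Each system takes input from the smaller sets. A closed recursion therefore includes all branches, and its number of unknowns is
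\begin{equation}
\label{eq:total}
\sum_{s=1}^M\binom Msn_s\ \ge\ \sum_s s\binom Ms\binom Rs=\frac{MR}{M+R}\binom{M+R}{R}.
\end{equation}

\section{Motivating Example}
\label{sec:example}
Take $M=R=2$ and $\vec m=(1,1)$, with positive demands and $\delta=D_{11}D_{22}-D_{12}D_{21}\ne0$. The reduced coefficient matrix displayed for this model in \cite{Cas09} has determinant $\pm N_2^2D_{21}(D_{11}-D_{21})$. It is singular whenever class~1 loads the two queues equally.

Consider instead one constant for each square minor of the demand matrix, including the empty minor:
\[
g=G(\vec m,\vec N),\qquad q_{kr}=D_{kr}G(\vec m+\vec 1_k,\vec N-\vec 1_r),\qquad
p=\delta\,G(\vec m+\vec 1,\vec N-\vec 1).
\]
Let primes denote values at $\vec N+\vec 1_2$, and put $t=N_2+1$. Linear combinations of \eqref{eq:gce} and \eqref{eq:pc} give
\begin{align}
q'_{k2}&=D_{k2}(g+q_{k1}+q_{k2}),\qquad k=1,2,\notag\\
(D_{21}-D_{11})\,p'&=\delta\,(q_{21}-q_{11}-p),\label{eq:expivot}\\
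t\,g'&=Z_2\,g+q'_{12}+q'_{22},\notag\\
t\,q'_{11}-p'&=N_1q'_{12}+(Z_2-Z_1D_{12}/D_{11})\,q_{11},\notag\\
t\,q'_{21}+p'&=N_1q'_{22}+(Z_2-Z_1D_{22}/D_{21})\,q_{21}.\notag
\end{align}
If $D_{11}\ne D_{21}$, these equations are solved from top to bottom, with no auxiliary model.

\subsection{Recovering the Lost Equation}
If $D_{11}=D_{21}$, equation \eqref{eq:expivot} no longer determines $p'$. It says instead that $p=q_{21}-q_{11}$. This holds at every population, so we may use it at the new one: $p'=q'_{21}-q'_{11}$. The last two equations then have coefficient matrix
\[
\begin{bmatrix}t+1&-1\\-1&t+1\end{bmatrix},
\]
with determinant $t(t+2)>0$. Moreover, $p$ need not be stored, so five numbers suffice. The next section shows that both effects are general. A vanishing pivot yields a relation that restores nonsingularity, and relations among the stored constants account exactly for the possible reductions of the basis.

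\section{The Minimum-Basis Method of Moments}
\label{sec:method}
We treat classes and queues alike. Let $E$ be the disjoint union of $\cC$ and $\cQ$, ordered with the classes first. Define $u_i\in\RR^R$ and $\epsilon_i\in\RR$ by
\[
u_r=\vec 1_r,\quad\epsilon_r=0\quad(r\in\cC),\qquad
u_k=-(D_{k1},\dots,D_{kR}),\quad\epsilon_k=1\quad(k\in\cQ).
\]
A \emph{dependency} is a vector $\gamma\in\RR^E$ with $\sum_i\gamma_iu_i=0$, that is, with $\gamma_r=\sum_k\gamma_kD_{kr}$ for all $r$. For $c=(\vec N+\vec 1,\vec m)\in\ZZ^E$ put $\Phi(c)=G(\vec m,\vec N)$. The sum of the GCEs with weights $\gamma_k$, and the $R$ PCs written as one vector equation, become
\begin{align}
\sum_{i\in E}\gamma_i\Phi(c-\vec 1_i)&=(\epsilon\cdot\gamma)\,\Phi(c)\quad\text{for every dependency }\gamma,\label{eq:C}\\
\sum_{i\in E}c_i\Phi(c+\vec 1_i)\,u_i&=\Phi(c)\,Z.\label{eq:P}
\end{align}

For tuples $S,B,T$ of elements of $E$, of lengths $R-1,R,R+1$ respectively, define the following determinants by their columns:
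\[
\zeta(S)=\det\big(Z,(u_i)_{i\in S}\big),\qquad
[B]=\det(u_i)_{i\in B},\qquad
\sigma(T)=\det\begin{pmatrix}\epsilon_i\\u_i\end{pmatrix}_{i\in T}.
\]
We identify a set with its increasing tuple. A \emph{frame} is an $R$-subset $B$ with $[B]\ne0$. Up to sign, $[B]$ is the minor of $D$ with rows $B\cap\cQ$ and columns $\cC\setminus B$. The number of frames is denoted by $f$, so $f\le\binom{M+R}R$.

A function on tuples is \emph{alternating} if it changes sign when two entries are exchanged. A \emph{frame vector} is an alternating function on $R$-tuples that vanishes off the frames; it has $f$ free entries. For $a=(\vec N,\vec m)\ge0$, our recursion stores the frame vector
\begin{equation}
\label{eq:y}
y_a(B)=[B]\,\Phi(a+\vec 1_B)=[B]\,G\big(\vec m+\vec 1_{B\cap\cQ},\,\vec N-\vec 1_{\cC\setminus B}\big).
\end{equation}
In particular $y_a(\cC)=G(\vec m,\vec N)$. When $\vec N=\vec 0$, this entry is $1$ and all others are $0$.

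On alternating functions we use the operators
\[
(dy)(i_0,\dots,i_p)=\sum_{q=0}^p(-1)^qy(i_0,\dots,\widehat{i_q},\dots,i_p),\qquad
(\partial_ay)(S)=\sum_{i\in E}a_i\,y(i,S),
\]
which are familiar from Orlik--Solomon algebras and Aomoto complexes \cite{OT,AK}. Expanding the definitions gives
\begin{equation}
\label{eq:homotopy}
ddy=0,\qquad d\partial_ay+\partial_ady=\Big(\sum_ia_i\Big)y .
\end{equation}

\subsection{Nonsingular Recursion}

\begin{lemma}
\label{lem:identities}
For all tuples $T$ and $S$ of distinct elements, of lengths $R+1$ and $R-1$,
\begin{equation}
\label{eq:identities}
(dy_a)(T)=\sigma(T)\,\Phi(a+\vec 1_T),\qquad
(\partial_ay_a)(S)=\zeta(S)\,\Phi(a+\vec 1_S).
\end{equation}
\end{lemma}
\begin{proof}
Let $T=(i_0,\dots,i_R)$. Put $\gamma_{i_q}=(-1)^q[T\setminus i_q]$, and $\gamma_i=0$ outside $T$. Cofactor expansion shows that $\gamma$ is a dependency and that $\epsilon\cdot\gamma=\sigma(T)$. The first identity is \eqref{eq:C} at $c=a+\vec 1_T$. For the second, apply the linear form $v\mapsto\det(v,(u_i)_{i\in S})$ to \eqref{eq:P} at $c=a+\vec 1_S$. The terms with $i\in S$ vanish, and $c_i=a_i$ in the others.
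\end{proof}

The next theorem adds a job if $j$ is a class, and a copy of a queue if $j$ is a queue.

\begin{theorem}
\label{thm:step}
Let $a\ge0$ be an integer vector, $j\in E$, and $b=a+\vec 1_j$. For any demands and think times, $y_b$ is the unique frame vector $x$ that satisfies the following equations, one for each frame:
\begin{align}
x(B)&=\frac{[B]}{\sigma(j,B)}\,(dy_a)(j,B)&&\text{for frames $B\not\ni j$ with }\sigma(j,B)\ne0,\label{eq:s1}\\
(dx)(j,B)&=0&&\text{for frames $B\not\ni j$ with }\sigma(j,B)=0,\label{eq:s2}\\
(\partial_bx)(S)&=\frac{\zeta(S)}{[j,S]}\,y_a(j,S)&&\text{for frames }\{j\}\cup S.\label{eq:s3}
\end{align}
In the unknowns $x(B)$ and $x(j,S)$, the coefficient matrix has integer entries and determinant at least $b_j^{f_j}\ge1$, where $f_j$ is the number of frames containing $j$.
\end{theorem}
\begin{proof}
We first check that $y_b$ is a solution. Since $y_b(B)=[B]\Phi(a+\vec 1_j+\vec 1_B)$, the first identity in \eqref{eq:identities} at $a$ gives \eqref{eq:s1}. The same identity at $b$ gives \eqref{eq:s2}. The second identity at $b$ gives \eqref{eq:s3}, because $\Phi(b+\vec 1_S)=y_a(j,S)/[j,S]$.

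Define a matrix $\mathbf H$ with rows indexed by the frames $B=(i_1,\dots,i_R)$ in \eqref{eq:s2} and columns by the sets $S$ in \eqref{eq:s3}. Its entry is $(-1)^{q-1}$ if $S=B\setminus i_q$, and $0$ if $S\not\subset B$. Then \eqref{eq:s2} reads $x(B)-\sum_SH_{BS}\,x(j,S)=0$. If $B=S\cup\{i\}$, we also have $x(i,S)=H_{BS}\,x(B)$. With the unknowns ordered like the equations, the coefficient matrix is therefore
\begin{equation}
\label{eq:A}
\mathbf A=\begin{bmatrix}\mathbf I&0&0\\0&\mathbf I&-\mathbf H\\ *&\mathbf H^*&b_j\mathbf I\end{bmatrix},
\qquad\text{so}\qquad \det\mathbf A=\det(b_j\mathbf I+\mathbf H^*\mathbf H).
\end{equation}
Here $H^*_{SB}=b_iH_{BS}$ if $B=S\cup\{i\}$, and $H^*_{SB}=0$ otherwise.

Suppose that all $b_i$ are positive reals. Then $\mathbf H^*=\mathbf W_1^{-1}\mathbf H^{\mathsf T}\mathbf W_2$, where $\mathbf W_1$ and $\mathbf W_2$ are diagonal with entries $\prod_{i\in S}b_i$ and $\prod_{i\in B}b_i$. Thus $\mathbf H^*\mathbf H$ is similar to the positive semidefinite matrix $\mathbf W_1^{-1/2}\mathbf H^{\mathsf T}\mathbf W_2\mathbf H\mathbf W_1^{-1/2}$, and $\det\mathbf A\ge b_j^{f_j}$. Both sides are polynomials in $b$, so the inequality persists when some $b_i$ are zero. Finally, $b_j=a_j+1\ge1$.
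\end{proof}

The matrix $\mathbf H^*\mathbf H$ is a weighted combinatorial Laplacian. Related operators on matroid complexes are studied in \cite{KRS,Den}; we use only positivity.

\subsection{Basis Reduction}
We now define the number that will be the minimum basis size. Let
\[
\cX=\Big\{\lambda\in\RR^E:\ \sum_i\lambda_iu_i=Z\Big\},\qquad h(\lambda)=\epsilon\cdot\lambda .
\]
The $\lambda_k$, $k\in\cQ$, are coordinates on $\cX\cong\RR^M$, in which
\[
\lambda_r=Z_r+\sum_kD_{kr}\lambda_k,\qquad h=\sum_k\lambda_k .
\]
A \emph{region} is a nonempty intersection of $\cX$ with an open orthant of $\RR^E$. It is \emph{coercive} if its intersection with $\{h\le t\}$ is bounded for every $t$. Equivalently, $\epsilon\cdot\gamma>0$ for every nonzero recession direction $\gamma$ of its closure. Put
\begin{equation}
\label{eq:beta}
\beta=\beta(D,Z)=\text{the number of coercive regions}.
\end{equation}
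For $a\in\RR^E$ define the spaces of frame vectors
\begin{align*}
\cF&=\{y:\ (dy)(T)=0\text{ whenever }\sigma(T)=0\},\\
\cW_a&=\{y\in\cF:\ (\partial_ay)(S)=0\text{ whenever }\zeta(S)=0\}.
\end{align*}
Lemma~\ref{lem:identities} gives $y_a\in\cW_a$. The next three lemmas show that $\dim\cW_a=\beta$ for all positive $a$, and that these spaces share one system of coordinates.

For a coercive region $C$ and an integer vector $c\ge\vec 1$, let
\begin{equation}
\label{eq:integral}
\Phi_C(c)=\int_Ce^{-h(\lambda)}\prod_{i\in E}\frac{\lambda_i^{c_i-1}}{(c_i-1)!}\ \prod_{k\in\cQ}\mathrm d\lambda_k .
\end{equation}
The integrand decays exponentially, since $h$ grows at least linearly in $\|\lambda\|$ on $C$. For the positive orthant, \eqref{eq:integral} is the McKenna--Mitra integral for the normalizing constant \cite{MM}. The other regions supply further solutions of the same equations. Define $G_C$ and $y^C_a$ from $\Phi_C$ in the same way as $G$ and $y_a$ are related to $\Phi$.

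\begin{lemma}
\label{lem:regions}
For every integer vector $a\ge\vec 1$, the $\beta$ vectors $y^C_a$ are linearly independent elements of $\cW_a$, and the system of Theorem~\ref{thm:step} maps $y^C_a$ to $y^C_{a+\vec 1_j}$.
\end{lemma}
\begin{proof}
Multiplying the integrand by $\sum_i\lambda_iu_i=Z$ shows that $\Phi_C$ satisfies \eqref{eq:P} for $c\ge\vec 1$. It also satisfies \eqref{eq:C} if, in addition, $c_i\ge2$ whenever $\gamma_i\ne0$. Indeed, the difference of the two sides is the integral over $C$ of the derivative of the integrand in direction $\gamma$. On a facet $\lambda_i=0$, either $\gamma_i=0$ and $\gamma$ is tangent to the facet, or $c_i\ge2$ and the integrand vanishes. By the divergence theorem and exponential decay, this integral is zero.

For $a\ge\vec 1$, these are the only instances of \eqref{eq:C} and \eqref{eq:P} used in Lemma~\ref{lem:identities}. Hence \eqref{eq:identities} holds for $y^C_a$ and $\Phi_C$. It follows that $y^C_a\in\cW_a$ and that the proof of Theorem~\ref{thm:step} applies to $y^C_a$.

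Suppose that $\sum_C\alpha_Cy^C_a=0$. By the uniqueness in Theorem~\ref{thm:step}, $\sum_C\alpha_Cy^C_b=0$ for every integer $b\ge a$. Take the entry at the frame $\cC$, and increase only the queue coordinates of $b$. Let $\varphi$ be the integrand of \eqref{eq:integral} at $c=a+\vec 1_{\cC}$. We find that all moments of the function $\varphi\sum_C\alpha_C\mathbf 1_C$ on $\RR^M$ vanish. This function decays exponentially, so its Fourier transform is real analytic. The transform has zero Taylor series at the origin, hence the function is zero almost everywhere. The regions are disjoint and $\varphi$ has no zero in them, so every $\alpha_C$ is zero.
\end{proof}

The reverse inequality is proved by deletion and contraction, the standard method for counting regions \cite{Zas,OT}.

\begin{lemma}
\label{lem:upper}
For generic $a\in\RR^E$, $\dim\cW_a\le\beta$.
\end{lemma}
\begin{proof}
The definitions of $\cW_a$ and $\beta$ make sense for any \emph{configuration} $\cK$, consisting of vectors $(u_i)_{i\in E}$ that span $\RR^R$, where $R\ge0$, real numbers $\epsilon_i$, and a vector $Z$. If some $\lambda_i$ vanishes identically on $\cX$, there are no regions. Let $\omega(\cK)=\min_a\dim\cW_a$. The defining equations are polynomial in $a$, so this minimum is attained for generic $a$. We prove $\omega(\cK)\le\beta(\cK)$ by induction on $|E|$. If $E$ is empty, both sides are $1$. Otherwise fix $e\in E$.

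If the $u_i$ with $i\ne e$ span $\RR^R$, the \emph{deletion} $\cK\setminus e$ is obtained by omitting $e$. Its affine space is $\cX\cap\{\lambda_e=0\}$.

If $u_e\ne0$, change coordinates so that $u_e=(1,0,\dots,0)$, and replace each $\epsilon_i$ by $\epsilon_i-\epsilon_eu_{i1}$. This preserves which determinants vanish and changes $h$ by a constant on $\cX$. So we may assume $\epsilon_e=0$. The \emph{contraction} $\cK/e$ is obtained by omitting $e$ and the first coordinate of all vectors, including $Z$. Its determinants are, up to sign, those of $\cK$ on tuples containing $e$. Forgetting $\lambda_e$ identifies $\cX$ with the affine space of $\cK/e$, and preserves $h$.

For $y\in\cW_a$, let $y'$ be its restriction to tuples avoiding $e$, and let $y''=y(e,\cdot)$. Let $a'$ be $a$ without its entry $a_e$. When the configuration in question is defined, we have:
\begin{itemize}
\item[(D)] If $a_e=0$, or if $e$ lies in no frame, then $y'\in\cW_{a'}(\cK\setminus e)$.
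\item[(C)] If $y'=0$, then $y''\in\cW_{a'}(\cK/e)$.
\end{itemize}
Statement (D) holds because the term $i=e$ of $\partial_ay$ vanishes. Statement (C) follows from $(dy)(e,\cdot)=y'-dy''$ and $(\partial_ay)(e,\cdot)=-\partial_{a'}y''$. There are three cases.

\emph{Case 1: $u_e=0$.} No frame contains $e$. If $\epsilon_e=0$, then $\sigma(e,B)=0$ and $(dy)(e,B)=y(B)$ for every frame $B$, so $\omega(\cK)=0$. If $\epsilon_e\ne0$, the product of a coercive region of $\cK\setminus e$ with the half-line $\epsilon_e\lambda_e>0$ is a coercive region of $\cK$. Then (D) gives $\omega(\cK)\le\omega(\cK\setminus e)\le\beta(\cK\setminus e)\le\beta(\cK)$.

\emph{Case 2: the $u_i$ with $i\ne e$ do not span.} Every frame contains $e$, and $\lambda_e$ is constant on $\cX$. If this constant is zero, $Z$ lies in the hyperplane spanned by the other vectors. For every $S\not\ni e$ we then have $\zeta(S)=0$ and $(\partial_ay)(S)=a_ey(e,S)$, so $\omega(\cK)=0$. If the constant is nonzero, $\cK$ and $\cK/e$ have the same regions. Then (C) gives $\omega(\cK)\le\omega(\cK/e)\le\beta(\cK/e)=\beta(\cK)$.

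\emph{Case 3: $u_e\neq0$ and the other vectors span.} Take $a_e=0$, with $a'$ generic for both smaller configurations. Statement (D) bounds the image of $y\mapsto y'$, and (C) bounds its kernel. Hence
\[
\omega(\cK)\le\omega(\cK\setminus e)+\omega(\cK/e)\le\beta(\cK\setminus e)+\beta(\cK/e).
\]
It remains to show that the last sum is at most $\beta(\cK)$. View a region $C$ of $\cK/e$ as a subset of $\cX$. If it misses $\{\lambda_e=0\}$, it is a region of $\cK$. Otherwise, since $\lambda_e$ is not constant, $C$ splits into two regions $C^+,C^-$ of $\cK$ and a region $C^0$ of $\cK\setminus e$. Each region of $\cK\setminus e$ arises exactly once in this way. If $C$ is coercive, so are both $C^+$ and $C^-$. It therefore suffices to show that one of $C^+,C^-$ is coercive whenever $C^0$ is.

Suppose that neither is. They have nonzero recession directions $\gamma^+,\gamma^-$ with $\epsilon\cdot\gamma^\pm\le0$. Neither direction belongs to the recession cone of $C^0$, so $\gamma^+_e>0>\gamma^-_e$. Some positive combination $\gamma$ of the two has $\gamma_e=0$. It is nonzero, because $C$ lies in an orthant of $\RR^{E\setminus e}$ and so has a pointed recession cone. Thus $\gamma$ is a nonzero recession direction of $C^0$ with $\epsilon\cdot\gamma\le0$, a contradiction.
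\end{proof}

A generic bound could fail at the populations visited by the recursion. The next lemma rules this out.

\begin{lemma}
\label{lem:complement}
There is a subspace $\cF_0\subseteq\cF$, spanned by integer vectors and independent of $a$, such that $\cF=\cW_a\oplus\cF_0$ for every real vector $a$ with positive entries.
\end{lemma}
\begin{proof}
Consider the alternating functions $g$ on $(R-1)$-tuples that are supported on $\{S:\zeta(S)=0\}$. Let $Kg$ be the frame vector that agrees with $dg$ on frames, and put $\cF_0=\cF\cap\operatorname{im}K$. The matrix of $K$ and the equations of $\cF$ have integer entries that do not involve $a$.

Give alternating functions the inner product $\langle g_1,g_2\rangle=\sum_S(\prod_{i\in S}a_i)g_1(S)g_2(S)$, summed over sets. Then $\partial_a$ is the adjoint of $d$. Thus $K^*y$ equals $\partial_ay$ where $\zeta=0$ and is zero elsewhere, and $\cW_a=\cF\cap\ker K^*$. The self-adjoint operator $KK^*$ has kernel $\ker K^*$ and image $\operatorname{im}K$. The lemma follows once we show that it maps $\cF$ into itself.

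Let $y\in\cF$, $g=K^*y$, and $\sigma(T)=0$. We must show that $(dKg)(T)=0$. This is clear if $T$ contains no frame, so assume that it contains one. Since $ddg=0$, it is enough to prove that $(dg)(B')=0$ for each $R$-subset $B'\subset T$ that is not a frame.

The vectors $(\epsilon_i,u_i)$, $i\in T$, span a space of dimension $R$, which projects isomorphically onto $\RR^R$. As the $u_i$, $i\in B'$, are dependent, so are the $(\epsilon_i,u_i)$, $i\in B'$. Hence $\sigma(i,B')=0$, and so $(dy)(i,B')=0$, for every $i\in E$. Also $y(B')=0$. Now \eqref{eq:homotopy} gives $(d\partial_ay)(B')=0$.

The function $\partial_ay$ vanishes on every $(R-1)$-set whose vectors $u_i$ are dependent. The remaining $(R-1)$-subsets of $B'$ all span the same hyperplane, so $\zeta$ vanishes on all of them or on none. In the first case $(dg)(B')=(d\partial_ay)(B')=0$. In the second, every term of $(dg)(B')$ is zero.
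\end{proof}

\subsection{Minimum Basis}
To state a lower bound we must specify the competing recursions. Fix $D$, $Z$ and $\vec m\ge\vec 1$. Identify two real functions of $\vec N\in\ZZ^R$ if they agree on some orthant $\{\vec N\ge\vec N_0\}$ outside the zero set of a nonzero polynomial. The equivalence classes form a vector space $\cS$ over the field $\KK=\RR(N_1,\dots,N_R)$.

A \emph{recursion of order $n$ in class $r$} is a vector $\vec V\in\cS^n$, together with a row vector $\mathbf g$ and a square matrix $\mathbf U_r$ over $\KK$, such that in $\cS$
\begin{equation}
\label{eq:recursion}
G(\vec m,\vec N)=\mathbf g(\vec N)\vec V(\vec N),\qquad
\vec V(\vec N+\vec 1_r)=\mathbf U_r(\vec N)\vec V(\vec N).
\end{equation}
The recursion is \emph{complete} if the same $\vec V$ has such a matrix for every class. The entries of $\vec V$ need not be normalizing constants, and the coefficients may depend on $D$, $Z$ and $\vec m$ in any way. A nonsingular MoM equation, with all its branches stacked into one vector, is a recursion in class $R$.

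The lower bounds rest on the fact that the functions $G_C$ satisfy every linear relation that $G$ does.

\begin{lemma}
\label{lem:transfer}
Suppose that a finite sum $\sum_sp_s(\vec N)G(\vec m+\vec\mu_s,\vec N-\vec\nu_s)$ is zero in $\cS$, where $p_s\in\KK$ and $\vec\mu_s,\vec\nu_s$ are integer vectors with $\vec\mu_s\ge0$. Then the same relation holds with $G_C$ in place of $G$, for every coercive region $C$.
\end{lemma}
\begin{proof}
After multiplying by a nonzero polynomial, we may assume that the $p_s$ are polynomials and that the sum vanishes on a whole orthant. The sum also vanishes when any coordinate of $\vec N$ is sufficiently negative. The remaining points lie on finitely many hyperplanes $N_r=\text{const}$. After a further multiplication, the sum therefore vanishes on all of $\ZZ^R$.

Write $F_{\vec\mu,\vec\nu}=z^{\vec\nu}\prod_kL_k^{-m_k-\mu_k}$, and introduce the commuting operators $\nabla_r=z_r\,\partial/\partial z_r+Z_rz_r$. Taking generating functions and dividing by $e^{Z\cdot z}$ gives the identity of rational functions
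\begin{equation}
\label{eq:operator}
\sum_sp_s(\nabla)F_{\vec\mu_s,\vec\nu_s}=0 .
\end{equation}

We claim that $\Psi(F_{\vec\mu,\vec\nu})=G_C(\vec m+\vec\mu,\vec N-\vec\nu)$ defines an $\RR$-linear map into $\cS$ on the span of the $F_{\vec\mu,\vec\nu}$ with $\vec\mu\ge0$. The homomorphism $\RR[z^{\pm1}][t_k:k\in\cQ]\to\RR(z)$ with $t_k\mapsto1/L_k$ has kernel generated by the elements $t_kL_k-1$, since the quotient by these elements is a localization of the domain $\RR[z^{\pm1}]$. Hence all linear relations among the $F_{\vec\mu,\vec\nu}$ are combinations of
\[
F_{\vec\mu+\vec 1_k,\vec\nu}-\sum_rD_{kr}F_{\vec\mu+\vec 1_k,\vec\nu+\vec 1_r}-F_{\vec\mu,\vec\nu}=0,\qquad\vec\mu\ge0 .
\]
The image of this relation is a GCE for $G_C$ in which queue $k$ has multiplicity at least $2$. It holds for large $\vec N$ by the first paragraph of the proof of Lemma~\ref{lem:regions}. This proves the claim.

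Direct differentiation gives
\[
\nabla_rF_{\vec\mu,\vec\nu}=\nu_rF_{\vec\mu,\vec\nu}+Z_rF_{\vec\mu,\vec\nu+\vec 1_r}
+\sum_k(m_k+\mu_k)D_{kr}F_{\vec\mu+\vec 1_k,\vec\nu+\vec 1_r}.
\]
The PC for $G_C$ at population $\vec N-\vec\nu$ then shows that $\Psi(\nabla_rF_{\vec\mu,\vec\nu})=N_r\Psi(F_{\vec\mu,\vec\nu})$. Applying $\Psi$ to \eqref{eq:operator} proves the lemma.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
Fix any demands $D$, think times $Z$ and multiplicities $\vec m\ge\vec 1$, and let $\beta$ be as in \eqref{eq:beta}. The minimum order of a complete recursion is exactly $\beta$. More precisely:
\begin{enumerate}
\item[(i)] There is an integer $\beta\times f$ matrix $\mathbf P$, depending only on $D$ and $Z$, such that $\vec V(\vec N)=\mathbf Py_{(\vec N,\vec m)}$ satisfies
\[
y_{(\vec N,\vec m)}=\mathbf J(\vec N)\vec V(\vec N),\qquad
\vec V(\vec N+\vec 1_r)=\mathbf U_r(\vec N)\vec V(\vec N)
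\]
for every class $r$ and every population $\vec N\ge\vec 1$. The matrices $\mathbf J$ and $\mathbf U_r$ are rational in $\vec N$. At every such population they have no pole, and $\mathbf U_r(\vec N)$ is invertible.
\item[(ii)] Every complete recursion has order at least $\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem:complement}, $\dim\cW_a$ is the same for all positive $a$. Some positive $a$ is generic, so Lemmas~\ref{lem:regions} and \ref{lem:upper} give
\begin{equation}
\label{eq:dim}
\dim\cW_a=\dim(\cF/\cF_0)=\beta\qquad\text{for all positive }a .
\end{equation}
Both $\cF$ and $\cF_0$ are spanned by integer vectors. Gaussian elimination therefore yields an integer matrix $\mathbf P$ with $\beta$ rows and $\cF\cap\ker\mathbf P=\cF_0$. For every positive $a$, it maps $\cW_a$ bijectively onto $\RR^\beta$.

Let $\mathbf X(a)$ be the matrix of the equations defining $\cW_a$, stacked above $\mathbf P$. Its entries are polynomial in $a$, and it has full column rank for positive $a$. The inverse of the bijection is
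\[
\mathbf J=(\mathbf X^{\mathsf T}\mathbf X)^{-1}\mathbf X^{\mathsf T}\begin{bmatrix}0\\\mathbf I\end{bmatrix},
\]
which has no pole at a positive $a$. Take $a=(\vec N,\vec m)$, write the system of Theorem~\ref{thm:step} for $j=r$ as $\mathbf Ax=\mathbf By_a$, and set $\mathbf U_r=\mathbf P\mathbf A^{-1}\mathbf B\mathbf J$. Since $y_a\in\cW_a$ and $\det\mathbf A>0$, the two identities hold and $\mathbf U_r$ has no pole. By Lemma~\ref{lem:regions}, $\mathbf U_r$ maps the $\beta$ independent vectors $\mathbf Py^C_a$ to the $\beta$ independent vectors $\mathbf Py^C_{a+\vec 1_r}$, so it is invertible. The row of $\mathbf J$ at the frame $\cC$ serves as $\mathbf g$ in \eqref{eq:recursion}.

(ii) Take a complete recursion of order $n$. Let $\cV\subseteq\cS$ be the $\KK$-span of the shifts $G(\vec m,\vec N+\vec\nu)$, $\vec\nu\in\ZZ^R$. By \eqref{eq:recursion}, the shifts with $\vec\nu\ge0$ lie in the span of the $n$ entries of $\vec V$. A common translation moves any finite set of shifts into this range and preserves linear independence. Hence $\dim_\KK\cV\le n$.

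By \eqref{eq:gce}, $\cV$ contains all shifts of $G(\vec m',\cdot)$ for $\vec m'\le\vec m$. In particular, it contains the entries of $y_{(\vec N,\vec m-\vec 1)}$. Applying Theorem~\ref{thm:step} once for each queue expresses the entries of $y_{(\vec N,\vec m)}$ as $\KK$-linear combinations of these. So they too lie in $\cV$.

As $\beta\le f$, we may assume $n<f$. There are then $f-n$ row vectors over $\KK$, independent over $\KK$, that annihilate $y_{(\vec N,\vec m)}$ in $\cS$. By Lemma~\ref{lem:transfer}, they annihilate each $y^C_{(\vec N,\vec m)}$ in $\cS$. No nonzero polynomial vanishes on all integer points of an orthant. We can thus choose $\vec N\ge\vec 1$ at which the rows are defined and independent, and at which all these relations hold. Their common kernel has dimension $n$ and contains the $\beta$ independent vectors of Lemma~\ref{lem:regions}. Therefore $n\ge\beta$.
\end{proof}

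The recursion in (i) starts from $\vec V(\vec 1)$, which is obtained from $\vec N=\vec 0$ by $R$ steps of Theorem~\ref{thm:step}. In the rest of this section, all determinants are taken on tuples of distinct elements.

\begin{corollary}
\label{cor:values}
Every network has $\beta\le f\le\binom{M+R}R$, with equality throughout if all determinants $[B]$, $\sigma(T)$ and $\zeta(S)$ are nonzero. If $Z=0$, then $\beta\le\binom{M+R-1}R$, with equality if all $[B]$ and $\sigma(T)$ are nonzero.
\end{corollary}
\begin{proof}
Use \eqref{eq:dim} with $a=\vec 1$. If no determinant vanishes, $\cW_a$ is the whole space $\bigwedge^R\RR^E$ of alternating functions. If $Z=0$, then $\zeta\equiv0$ and $\cW_a\subseteq\ker\partial_a$, with equality under the stated condition. This kernel is the $R$th exterior power of the hyperplane $a^\perp\subset\RR^E$.
\end{proof}

In Section~\ref{sec:example} with $D_{11}=D_{21}$ and generic $Z$, exactly one determinant $\sigma(T)$ vanishes. Hence $\beta=5$, and the five numbers found there cannot be reduced further.

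A MoM equation advances only one class, so it might conceivably be smaller than any complete recursion. For generic parameters it cannot be.

\begin{theorem}
\label{thm:one}
For generic $(D,Z)$, every $\vec m\ge\vec 1$ and every class $j$, the minimum order of a recursion in class $j$ is $\binom{M+R}R$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:step} gives the upper bound. For the lower bound we impose three conditions:
\begin{enumerate}
\item[(a)] all determinants $[B]$, $\sigma(T)$ and $\zeta(S)$ are nonzero;
\item[(b)] the numbers $\zeta(S)/[j,S]$, for $S\not\ni j$, are distinct;
\item[(c)] the numbers $\sigma(j,B)/[B]$, for $B\not\ni j$, are distinct.
\end{enumerate}
These hold generically. Up to sign, the determinants in (a) are minors of $D$, possibly bordered by a column of ones or by the row $Z$, so they are nonzero polynomials. Given (a), the numbers in (b) are linear forms in $Z$ with distinct kernels. For (c), let $\gamma^{i,B}$ denote the dependency supported on $B\cup\{i\}$ with $i$th entry $1$, where $i\notin B$. By (a), its support is all of $B\cup\{i\}$. Also $\sigma(i,B)/[B]=\sum_{k\in\cQ}\gamma^{i,B}_k$. The vectors $\gamma^{j,B}$ are distinct, and a dependency is determined by its queue entries. Multiplying each row $k$ of $D$ by a number $t_k$ divides the entry $\gamma^{j,B}_k$ by $t_k$. For generic $t_k$ the sums are thus distinct.

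Fix a frame $B$, and let $v^B$ be the point of $\cX$ supported on $B$. By Cramer's rule and (a), its entries in $B$ are nonzero. If $B=\{j\}\cup S$, then $v^B_j=\zeta(S)/[j,S]$. The $\lambda_i$ with $i\notin B$ are coordinates on $\cX$, and
\[
\lambda=v^B+\sum_{i\notin B}\lambda_i\gamma^{i,B},\qquad
h=h(v^B)+\sum_{i\notin B}s_i\lambda_i,\qquad s_i=\frac{\sigma(i,B)}{[B]}\ne0 .
\]
Up to a null set, the cone $\Gamma_B=\{s_i\lambda_i>0\text{ for all }i\notin B\}$ is a union of coercive regions. For an integer vector $c\ge\vec 1$ and small $|\tau|$, put
\[
\psi_B(\tau)=\int_{\Gamma_B}e^{\tau\lambda_j-h}\prod_{i\in E}\lambda_i^{c_i-1}\prod_{k\in\cQ}\mathrm d\lambda_k .
\]
We show that these $\binom{M+R}R$ analytic functions are linearly independent. Expand the polynomial $\prod_i\lambda_i^{c_i-1}$ in the coordinates $\lambda_i$, $i\notin B$, and integrate each monomial.

If $j\in B$, a monomial with exponents $\alpha_i$ contributes a nonzero multiple of
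\[
e^{\tau v^B_j}\prod_{i\notin B}\big(s_i-\tau\gamma^{i,B}_j\big)^{-\alpha_i-1}.
\]
There is a unique monomial of least total degree, because $v^B_i\ne0$ for $i\in B$. All $\gamma^{i,B}_j$ are nonzero, so its rational factor dominates the others as $\tau\to\infty$. Thus $\psi_B$ is $e^{\tau v^B_j}$ times a nonzero rational function.

If $j\notin B$, then $\psi_B$ is a polynomial in $1/(s_j-\tau)$ without constant term. It is nonzero, because $\gamma^{j,B}_i\ne0$ for $i\in B$, so that a unique monomial has the highest degree in $\lambda_j$.

Exponentials with distinct exponents are independent over the rational functions. By (a) and (b), the exponents in the first group are distinct and nonzero. By (c), the functions in the second group have distinct poles. This proves independence. Comparing Taylor coefficients at $\tau=0$, we conclude that for every $\vec N\ge0$ the sequences $(G_C(\vec m,\vec N+t\vec 1_j))_{t\ge0}$, as $C$ varies, span a space of dimension at least $\binom{M+R}R$.

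Now take a recursion of order $n$ in class $j$. The $n+1$ functions $G(\vec m,\vec N+t\vec 1_j)$, $0\le t\le n$, are dependent over $\KK$. By Lemma~\ref{lem:transfer}, there are polynomials $p_0,\dots,p_{n'}$, with $n'\le n$ and $p_{n'}\ne0$, such that
\[
\sum_{t=0}^{n'}p_t(\vec N)\,G_C(\vec m,\vec N+t\vec 1_j)=0
\]
for all coercive $C$ and all $\vec N$ in an orthant. Choose $\vec N\ge0$ in this orthant with $p_{n'}(\vec N+t\vec 1_j)\ne0$ for all $t\ge0$. This is possible: fix the other coordinates so that $p_{n'}$ remains a nonzero polynomial in $N_j$, and take $N_j$ beyond its roots. The sequences above then solve one scalar recurrence whose solutions are determined by $n'$ initial values. Hence $n\ge n'\ge\binom{M+R}R$.
\end{proof}

\section{Computational Complexity}
\label{sec:complexity}
We count exact arithmetic operations and stored numbers. As in MoM, the length of these numbers grows with the population. The counts refer to the sparse system of Theorem~\ref{thm:step}, which already has minimum order for generic $(D,Z)$. We do not claim that the compressed matrices of Theorem~\ref{thm:main} are sparse when $\beta<f$.

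\emph{Time Requirements.} The determinants are computed once, at a cost of $\binom{M+R}R$ times a polynomial in $M$ and $R$. An equation of type \eqref{eq:s1} or \eqref{eq:s2} combines at most $R+1$ values, and one of type \eqref{eq:s3} expresses $b_jx(j,S)$ through at most $M+1$ values. The total number of terms is at most
\begin{equation}
\label{eq:terms}
(R+1)\binom{M+R-1}R+(M+1)\binom{M+R-1}{R-1}=\Big(1+\frac{2MR}{M+R}\Big)\binom{M+R}R .
\end{equation}
For generic demands and any think times, there are no equations of type \eqref{eq:s2}, and \eqref{eq:A} is triangular. After the determinants, $G(\vec m,\vec N)$ is then obtained in
\[
O\Big(N\min\{M,R\}\binom{M+R}R\Big)
\]
operations, whatever the multiplicities. Up to sign, the numerators of all nonzero queue-lengths in \eqref{eq:indices} are entries of the final frame vector. For the throughputs, we pass through population $\vec N-\vec 1$, from which each $\vec N-\vec 1_r$ is $R-1$ steps away.

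\emph{Degenerate Demands.} For arbitrary demands we can use the branching idea of \cite{Cas09}. Set $a_k=0$ for all queues while the jobs are added, one class after another. Then add the queues in $\sum_km_k$ final steps.

While $a_k=0$, the equation for a frame $B$ involves only unknowns whose set of queues is contained in $B\cap\cQ$. The system is thus block triangular. A set of $s$ queues has a block of order at most $\binom Rs$, in place of the order $n_s$ in \eqref{eq:ns}. Sets of more than $R$ queues do not occur. As in \eqref{eq:A}, each block reduces to a matrix $b_j\mathbf I+\boldsymbol\Delta$ of order at most $\binom{R-1}s$, where $\boldsymbol\Delta$ does not depend on $b_j$. We reduce $\boldsymbol\Delta$ to Hessenberg form by a similarity once per class, after which each solve has quadratic cost. Every network is therefore solved with
\[
O\bigg(\min\{M,R\}\binom{M+R}R+\sum_s\binom Ms\binom{R-1}s^2\bigg)
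\]
operations per job, plus a number of operations independent of $N$.

\emph{Space Requirements.} For generic demands, a step needs two frame vectors and one coefficient per frame. This is $O(\binom{M+R}R)$ numbers. For degenerate demands we also store the reduced blocks and the systems of the final steps. In both cases the count does not depend on $N$.

\emph{Comparison with the Multi-Branched MoM.} The analysis in \cite{Cas09} charges each linear system the square of its order. Without its factor for multiprecision arithmetic, this gives $\sum_s\binom Msn_s^2$ per job, provided that all systems are nonsingular. The largest model considered there has $M=R=11$. Its branches have $3{,}879{,}986$ unknowns, by the sum on the left of \eqref{eq:total}, and the sum of squares is about $8.7\times10^9$. Our recursion has at most $705{,}432$ unknowns. For generic demands, \eqref{eq:terms} shows that a step evaluates about $8.5\times10^6$ terms by substitution. These figures are operation counts and not measured running times.

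\section{Conclusions}
\label{sec:conclusions}
For closed product-form networks of load-independent queues with a delay station, indexing normalizing constants by minors of the demand matrix gives a Method of Moments whose linear system is never singular. The minimum order of a complete recursion is the number of coercive regions of the associated arrangement, and it is attained without poles at all populations with no empty class.

Two questions remain open. The lower bound for a recursion in a single class was proved only for generic demands and think times, and we have not determined its value for each degenerate network. We also do not know whether every degenerate network can be solved with a number of operations per job that is linear in $\beta$, up to a polynomial factor in $M$ and $R$.

\end{document}
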